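# Sharp limits on the null rate of the residual distance covariance in functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linearity of a functional regression and the independence of its error can be checked jointly through the generalized distance covariance $T_n$ between the predictor and the residuals. We determine how small $T_n$ can be under the null hypothesis when the slope is infinite dimensional. We assume Gaussian errors, fixed radial semimetrics, and the Hall–Horowitz conditions with eigenvalue exponent $a>1$ and slope exponent $b>a/2+1$. Consider any slope estimator that depends only on the sample covariance, or is unchanged by sign changes of single observations. We prove that squared estimation error $r$ forces $T_n$ to be of order at least $(nr)^{-(a+2b-1)/(a+1)}$ in the worst case. This holds from the minimax value of $r$ up to the value at which the bound has order $1/n$, and principal component regression attains the bound throughout. Hence no estimator in this class is rate optimal while keeping $nT_n$ uniformly tight. We also construct a null model, with predictor arbitrarily close to Brownian motion in total variation, in which the bootstrap test of Lai, Zhang and Wang with a deterministic rate-optimal number of components rejects with probability tending to one.

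**Keywords** Functional linear model · Generalized distance covariance · Lower bound · Residual bootstrap · Skew-symmetric distribution

## 1 Introduction

When a scalar response $Y$ is regressed on a centered random function $X\in L^2([0,1])$, inference commonly rests on the hypothesis

$$H_0:\quad Y=\langle X,\beta\rangle+\varepsilon\ \text{ for some }\beta\in L^2([0,1]),\qquad X\perp\varepsilon. \tag{1}$$

For vector predictors, Sen and Sen (2014) tested (1) by measuring the dependence between the predictor and the residuals, and proved that a residual bootstrap calibrates their test. Lai et al. (2020) extended the method to functional predictors, using the generalized distance covariance $T_n$. They obtained the null limit of $nT_n$ for a root-$n$ slope estimator. For a merely consistent estimator they proved that $T_n\to0$, with no rate. Their procedure is intended for a wide range of estimators, and its bootstrap is given without a validity theorem.

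A similar restriction appears in Cuesta-Albertos et al. (2019), whose weak convergence theorem for projected residual processes assumes $\mathrm E\|\hat\beta-\beta\|^4=O(n^{-2})$. In nonparametric regression, Wornbard et al. (2026) develop inference for kernel measures of residual dependence that accounts for the error of the first-stage fit. These results do not say whether the uncorrected statistic $T_n$ can have order $1/n$ with a rate-optimal estimator of an infinite dimensional slope.

It is well known that optimal smoothing can spoil root-$n$ inference. Rice (1986) showed this for partial splines, and Derumigny and Schmidt-Hieber (2023) gave general lower bounds for the trade-off between bias and variance. The closest work to ours is Bickel and Ritov (2003). They showed that a rate-optimal estimator cannot be plugged efficiently into a very large class of functionals, although this is possible for smaller classes. Their obstruction does not apply directly to $T_n$, since a rate-optimal estimator with $T_n=O_p(1/n)$ exists (Proposition 1).

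In this paper we show that there is nevertheless an obstruction for the usual estimators. A small odd perturbation of the law of $X$ makes $T_n$ sensitive to a linear functional of the estimation error, and we may choose this functional almost freely. The usual estimators, which we call *even*, cannot detect the perturbation. Under the conditions of Sect. 2.1 we obtain the following results.

(i) There is a lower bound on the null rate of $T_n$ in terms of the estimation rate, valid for all even estimators. Principal component regression attains it.

(ii) Up to a logarithmic factor, the bound already holds at one fixed null distribution, along a set of sample sizes of density one.

(iii) The bootstrap test with the deterministic truncation prescribed in condition C5 of Lai et al. (2020) can reject a true null hypothesis with probability tending to one.

Sect. 2 states the results, Sect. 3 specializes them to Brownian motion, and Sect. 4 discusses their scope. The proofs are in the Appendix.

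## 2 Lower bounds and asymptotic properties

We first describe the statistic and the null models. We then give the bounds for even estimators, and finally study the bootstrap.

### 2.1 Generalized distance covariance and the null models

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1). For a candidate slope $\gamma$, put $y_i=Y_i-\langle X_i,\gamma\rangle$, $k_{ij}=k(X_i,X_j)$ and $l_{ij}=l(y_i,y_j)$, where $k$ and $l$ are semimetrics. The empirical generalized distance covariance (Sejdinovic et al. 2013) is

$$T_n(\gamma)=\frac1{n^2}\sum_{i,j}k_{ij}l_{ij}+\frac1{n^4}\sum_{i,j,q,r}k_{ij}l_{qr}-\frac2{n^3}\sum_{i,j,q}k_{ij}l_{iq}.$$

The test statistic is $T_n=T_n(\hat\beta)$. We use the following conditions.

**C1:** (a) The covariance operator $\Gamma$ has an orthonormal eigenbasis $\{e_j\}$. Its eigenvalues satisfy $C^{-1}j^{-a}\le\lambda_j\le Cj^{-a}$ and $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-a-1}$, where $a>1$.

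(b) The slope belongs to $\mathcal B=\{\beta:|\beta_j|\le j^{-b}\text{ for all }j\}$, where $\beta_j=\langle\beta,e_j\rangle$ and $b>a/2+1$.

(c) The law $P$ of $X$ belongs to the class $\mathcal D$ of laws with mean zero, covariance $\Gamma$, and density between $1-\delta$ and $1+\delta$ with respect to $P_0=N(0,\Gamma)$. Here $\delta\in(0,1)$ is fixed and may be arbitrarily small.

(d) The error is $N(0,1)$ and is independent of $X$.

**C2:** There are fixed nonzero measures $\nu,\mu$ on $(0,\infty)$, with $\int(1\wedge z)\,\nu(dz)<\infty$ and $\int(1\wedge t^2)\,\mu(dt)<\infty$, such that

$$k(x,x')=\int\{1-e^{-z\|x-x'\|^2}\}\,\nu(dz),\qquad l(y,y')=\int\{1-\cos t(y-y')\}\,\mu(dt).$$

The models in C1 satisfy C5(a)–(c) of Lai et al. (2020), so our lower bounds apply to their larger class as well. Condition C2 includes the Euclidean distances and the semimetrics induced by Gaussian or Laplace kernels with fixed bandwidths. We write $\Pr_{P,\beta}$ for probability in these models, and set

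$$s=a+2b-1.$$

Our least favorable laws are explicit. Let $\xi_j=\lambda_j^{-1/2}\langle X,e_j\rangle$. For a unit vector $u\perp e_1$, let $\xi_u=\sum_ju_j\xi_j$ and define

$$\frac{dP_u}{dP_0}=1+\delta\,h(\xi_1)\sin\xi_u,\qquad h(x)=\tfrac12(\cos x-e^{-1/2}). \tag{2}$$

Lemma 1 shows that $P_u\in\mathcal D$. These laws are skew-symmetric in the sense of Azzalini and Capitanio (2003), and we use their observation that even statistics are unaffected by such a perturbation.

### 2.2 Even estimators and the null rate

We call an estimator $\hat\beta$ *even* if it has one of the following properties.

(E1) It is unchanged when any one observation $(X_i,Y_i)$ is replaced by $(-X_i,-Y_i)$.

(E2) It is a function of the centered sample covariance operator of the pairs $(X_i,Y_i)$.

An even estimator may use knowledge of $\Gamma$ and $b$. Property (E2) holds for principal component regression, ridge regression, partial least squares and roughness-penalized least squares, when these are fitted with an intercept. It is preserved by tuning with generalized cross-validation or the Akaike or Schwarz criterion. Property (E1) holds for penalized M-estimators with an even loss and no intercept.

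Hall and Horowitz (2007) showed that the minimax rate for $\|\hat\beta-\beta\|^2$ is $n^{-(2b-1)/(a+2b)}$. Our main result begins at this rate.

**Theorem 1** *Suppose that C1 and C2 hold, and let $\eta\in(0,1)$. There are $\kappa>0$ and $n_0$ with the following property. If $n\ge n_0$ and*

$$n^{-(2b-1)/(a+2b)}\le r\le\kappa\,n^{-(2b-2)/s},$$

*then for every even estimator there are $P\in\mathcal D$ and $\beta\in\mathcal B$ such that*

$$\Pr\nolimits_{P,\beta}\left\{\|\hat\beta-\beta\|^2\le r\ \text{ and }\ T_n\le\kappa\,(nr)^{-s/(a+1)}\right\}\le\eta.$$

To attain the bound, let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $\hat\Gamma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$. The estimator with $m$ principal components is

$$\hat\beta_m=\hat\Gamma^\dagger\,\frac1n\sum_{i=1}^nY_i(X_i-\bar X),\qquad \hat\Gamma^\dagger=\sum_{j\le m,\ \hat\lambda_j>0}\hat\lambda_j^{-1}\hat e_j\otimes\hat e_j.$$

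**Theorem 2** *Suppose that C1 and C2 hold, and let $m=m_n$ be deterministic with $n^{1/(a+2b)}\lesssim m\lesssim n^{1/s}$. Then, uniformly over $\mathcal D\times\mathcal B$,*

$$\|\hat\beta_m-\beta\|^2=O_p(m^{a+1}/n),\qquad T_n(\hat\beta_m)=O_p(m^{-s}).$$

**Remark 1** Taking $m\asymp(nr)^{1/(a+1)}$ shows that Theorem 1 is sharp up to constants over its whole range. At one end, every uniformly rate-optimal even estimator makes $nT_n$ grow at least as fast as $n^{1/(a+2b)}$ in the worst case. At the other end, the best estimation rate among even estimators with uniformly tight $nT_n$ is exactly $n^{-(2b-2)/(a+2b-1)}$.

The distribution in Theorem 1 depends on $n$. The obstruction persists when the distribution is held fixed.

**Theorem 3** *Suppose that C1 and C2 hold, and let $(2b-2)/s<\rho\le(2b-1)/(a+2b)$. Let $\hat\beta$ be even, with $\|\hat\beta-\beta\|^2=O_p(n^{-\rho})$ under $\Pr_{P_0,\beta}$ for each $\beta\in\mathcal B$. Then there are $P\in\mathcal D$ and $\beta\in\mathcal B$, not depending on $n$, such that*

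$$\Pr\nolimits_{P,\beta}\left\{T_n\ge n^{-(1-\rho)s/(a+1)}(\log n)^{-2s-7}\right\}\to1$$

*along a set of integers of natural density one.*

**Remark 2** The exponent $(1-\rho)s/(a+1)$ is less than one. Thus any test that compares $T_n$ with a critical value of order $O_p(1/n)$ rejects this null distribution with probability tending to one along that set.

Evenness cannot be omitted from these bounds.

**Proposition 1** *Suppose that C1 and C2 hold. Let $m\asymp n^{1/(a+2b)}$, and let $\tilde\beta$ be a measurable choice of $\gamma$ that comes within $1$ of minimizing*

$$nT_n(\gamma)+n^{(2b-1)/(a+2b)}\|\gamma-\hat\beta_m\|^2.$$

*Then $\|\tilde\beta-\beta\|^2=O_p(n^{-(2b-1)/(a+2b)})$ and $T_n(\tilde\beta)=O_p(1/n)$, uniformly over $\mathcal D\times\mathcal B$.*

### 2.3 Bootstrap procedure and the number of components

Divergence of $nT_n$ would be harmless if the bootstrap reproduced it. In the algorithm of Lai et al. (2020), the $X_i^*$ are drawn with replacement from the predictors. Independently, the $\varepsilon_i^*$ are drawn with replacement from the centered residuals. One sets $Y_i^*=\langle X_i^*,\hat\beta_m\rangle+\varepsilon_i^*$, refits with $m$ principal components, and computes the statistic $T_n^*$. The test rejects if the proportion of replicates with $T_n^*\ge T_n$ is less than $\alpha\in(0,1)$. The number of replicates is arbitrary and may depend on $n$.

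**Theorem 4** *Suppose that C1 and C2 hold. Let $\hat\beta=\hat\beta_m$, where $m=m_n$ is deterministic, $m\to\infty$ and $m=O(n^{1/s})$. Fix $\beta\in\mathcal B$ and put $\tau_n=n\sum_{j>m}\lambda_j\beta_j^2$. Then $nT_n^*=O_p(1)$ for every $P\in\mathcal D$, and the following statements hold.*

*(a) If $\tau_n$ is bounded, then $nT_n=O_p(1)$ for every $P\in\mathcal D$.*

*(b) If $\tau_n$ is unbounded, then for some fixed $P\in\mathcal D$ the rejection probability has upper limit one.*

*(c) Let $\beta_j=j^{-b}$ and $P=P_u$, where $u_1=0$ and $u_j\propto(\sqrt j\log j)^{-1}$ for $j\ge2$. If $m^s\log^2m=o(n)$, then for some $\kappa>0$*

$$\Pr\{T_n\ge\kappa\,m^{-s}/\log^2m\}\to1\qquad\text{and}\qquad\Pr\{\text{the test rejects }H_0\}\to1.$$

**Remark 3** Condition C5(d) of Lai et al. (2020) prescribes $m\asymp n^{1/(a+2b)}$, which falls under (c). Their conclusion $T_n\to0$ remains true in this example, but their bootstrap does not control the level.

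## 3 An example

Let $P_0$ be the law of Brownian motion. Then $e_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$, $\lambda_j=\{(j-\frac12)\pi\}^{-2}$ and $a=2$. Take $b=3$, so that $s=7$. Table 1 gives the resulting rates.

**Table 1** Worst-case rates over $\mathcal D\times\mathcal B$

| Estimator | Even | Squared estimation error | $nT_n$ |
|---|---|---|---|
| $\hat\beta_m$, $m\asymp n^{1/8}$ | yes | $n^{-5/8}$ | $n^{1/8}$ |
| $\hat\beta_m$, $m\asymp n^{1/7}$ | yes | $n^{-4/7}$ | $O_p(1)$ |
| $\tilde\beta$ | no | $n^{-5/8}$ | $O_p(1)$ |

Now take $\beta=\sum_jj^{-3}e_j$ and the law $P_u$ of Theorem 4(c). The predictor has the mean and covariance of Brownian motion, and the probability of each event is between $1-\delta$ and $1+\delta$ times its Wiener measure. The model is exactly linear, with an independent normal error. Nevertheless, with $m\asymp n^{1/8}$ the test rejects with probability tending to one, for both Euclidean and fixed-bandwidth Gaussian semimetrics.

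The divergence is slow and its constant depends on $\delta$. There is therefore no conflict with the sizes reported by Lai et al. (2020) for other designs at $n=30$ and $50$.

## 4 Discussion

For even estimators, optimal estimation of the slope is incompatible with a uniform parametric null rate for $T_n$. Replacing principal components by another standard regularization method does not remove the conflict. One can undersmooth at the cost given in Remark 1, use an estimator that is not even, or modify the statistic.

Our upper bounds concern orders of magnitude, and we do not claim that the bootstrap has the correct level whenever $nT_n$ is tight. Theorems 1 and 3 allow any data-driven tuning that preserves evenness, whereas Theorem 4 is proved for deterministic $m$. Data-driven bandwidths in $k$ and $l$ are not covered.

## Appendix: technical proofs

Constants $C$ and $\kappa_i$ depend only on $\Gamma,a,b,\delta,k,l$, and on the constants in the stated bounds for $m$. Since $s>2a+1$, we have

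$$\frac{2b-2}s=1-\frac{a+1}s>\frac13,\qquad m^3+m^{2a}+m^{a+2}=o(n)\ \text{ if } m=O(n^{1/s}). \tag{3}$$

Let $J=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $G_z=(e^{-z\|X_i-X_j\|^2})_{i,j}$. The matrix $\Phi=-J(k_{ij})J=\int JG_zJ\,\nu(dz)$ is positive semidefinite and satisfies $\Phi\mathbf 1=0$. It is therefore the Gram matrix of vectors $\phi_i$ with $\sum_i\phi_i=0$. Since $T_n(\gamma)=-n^{-2}\sum_{i,j}\Phi_{ij}l_{ij}$,

$$T_n(\gamma)=\int\frac1{n^2}\sum_{i,j}\Phi_{ij}\cos t(y_i-y_j)\,\mu(dt)=\int\Big\|\frac1n\sum_i\phi_ie^{\mathrm ity_i}\Big\|^2\mu(dt). \tag{4}$$

The lower bounds rest on three lemmas. The first shows that even estimators cannot detect the perturbation (2).

**Lemma 1** *Each $P_u$ belongs to $\mathcal D$. The total variation distance between the laws of an even estimator under $\Pr_{P_u,\beta}$ and $\Pr_{P_0,\beta}$ tends to zero, uniformly in $u$, $\beta$ and the estimator.*

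**Proof** Set $\xi_u=0$ on the null set where its series diverges. The function $f(X)=h(\xi_1)\sin\xi_u$ is odd and bounded by one. Hence (2) is a probability density, and even functions of $X$ have the same expectations under $P_u$ and $P_0$. Also $\mathrm E_0[f\xi_j]=0$ for every $j$. For $j=1$ this follows from $\mathrm E_0\sin\xi_u=0$, and for $j\ge2$ from $\mathrm E_0h(\xi_1)=0$. Thus $P_u\in\mathcal D$.

Under (E1), expand the likelihood ratio $\prod_i\{1+\delta f(X_i)\}$. Every nonconstant term is odd in some observation, so it integrates to zero against any bounded function of $\hat\beta$. The two laws are equal.

Under (E2), let $U$ be the $n\times2$ matrix with rows $U_i^\top=(\xi_1(X_i),\xi_u(X_i))$. Gaussian regression under $P_0$ gives $(X_i,Y_i)=LU_i+Z_i$, where $L$ is linear and the $Z_i$ are i.i.d. centered Gaussian elements independent of $U$. Since (2) depends only on $U_i$, the same representation holds under $P_u$, with the same law for the $Z_i$.

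If $U^\top JU=U'^\top JU'$, there is an orthogonal matrix $O$ with $O\mathbf 1=\mathbf 1$ and $OJU=JU'$. Applying $O$ to the observations preserves both the centered sample covariance and the joint law of the $Z_i$. The conditional law of that covariance given $U$ therefore depends only on $U^\top JU$, in the same way in both models. It suffices to compare the two laws of $U^\top JU$, and these do not depend on $u$ or $\beta$.

We use Prokhorov's theorem (Bally and Caramellino 2016, Theorem 2.2): for i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has an absolutely continuous component. It applies to

$$(A_n,B_n)=n^{-1/2}\sum_i(U_i,\ U_iU_i^\top-I)\in\mathbb R^5.$$

Indeed, for $n=3$ this vector has a density under $P_0$, because the sample mean is normal and independent of the Wishart sample covariance. It then has a density under $P_u$ too.

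The maps $(A,B)\mapsto(A,B-n^{-1/2}AA^\top)$ have unit Jacobian and tend to the identity. By Scheffé's lemma they preserve the Gaussian limit in total variation. Hence

$$n^{-1/2}(U^\top JU-nI)=B_n-n^{-1/2}A_nA_n^\top$$

converges in total variation to a centered normal law with the covariance of $U_1U_1^\top$. This covariance involves only even functions of $U_1$, so it is the same in both models. □

The second lemma shows that $T_n$ does detect the perturbation.

**Lemma 2** *There are $\kappa_0,v_0>0$ and an operator $W$, with $We_j=\bar v_je_j$ and $v_0\le\bar v_j\le1$, such that under every $\Pr_{P_u,\beta}$*

$$T_n(\beta+\Delta)^{1/2}\ge\kappa_0|\langle Wu,\Gamma^{1/2}\Delta\rangle|-C\|\Gamma^{1/2}\Delta\|^3-R_n\quad\text{for all }\|\Delta\|\le1. \tag{5}$$

*Here $R_n\ge0$ does not depend on $\Delta$, and $\mathrm ER_n\le Cn^{-1/2}$.*

**Proof** *Step 1: Reduction to a covariance.* Put $g_z(x)=e^{-z\|x\|^2}$. The kernel

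$$e^{-z\|x-x'\|^2}-g_z(x)g_z(x')=g_z(x)g_z(x')\{e^{2z\langle x,x'\rangle}-1\}$$

is positive semidefinite. Expand $\cos t(y_i-y_j)$ in (4) and keep only the product of sines. This gives

$$T_n(\beta+\Delta)\ge\iint c_n(z,t,\Delta)^2\,\nu(dz)\mu(dt),$$

where $c_n$ is the empirical covariance of $g_z(X)$ and $\sin t(\varepsilon-\langle X,\Delta\rangle)$. Choose compact intervals $I_1,I_2\subset(0,\infty)$ with $\nu(I_1)\mu(I_2)>0$. By Jensen's inequality, $T_n(\beta+\Delta)^{1/2}$ is at least a positive constant times the $\nu\times\mu$ average of $|c_n|$ over $I_1\times I_2$.

*Step 2: Uniform approximation.* Let $c(z,t,\Delta)$ be the corresponding population covariance. We use symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). The latter states that coordinatewise $t$-Lipschitz maps vanishing at zero increase the expected supremum of an absolute Rademacher sum by a factor of at most $2t$. For $0\le g\le1$, apply it to $y\mapsto g(X_i)\{\sin t(\varepsilon_i-y)-\sin t\varepsilon_i\}$. With $\mathbb P_n$ denoting the empirical mean,

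$$\mathrm E\sup_{\|\Delta\|\le1}\big|(\mathbb P_n-\mathrm E)\,g(X)\sin t(\varepsilon-\langle X,\Delta\rangle)\big|\le\frac{1+4t(\operatorname{tr}\Gamma)^{1/2}}{\sqrt n}.$$

Take $g=g_z$ and $g=1$, and note that $\mathrm E|(\mathbb P_n-\mathrm E)g_z|\le n^{-1/2}$. It follows that $\mathrm E\sup_{\|\Delta\|\le1}|c_n-c|\le Cn^{-1/2}$ for all $(z,t)\in I_1\times I_2$.

*Step 3: The population covariance.* We have $\mathrm E\sin t(\varepsilon-y)=-e^{-t^2/2}\sin ty$, $|\sin y-y|\le|y|^3/6$ and $\mathrm E_uX=0$. Therefore

$$c(z,t,\Delta)=-te^{-t^2/2}\,\mathrm E_u[g_z(X)\langle X,\Delta\rangle]+O(\|\Gamma^{1/2}\Delta\|^3).$$

Since $g_z$ is even, the expectation equals $\delta\,\mathrm E_0[g_z(X)h(\xi_1)\sin(\xi_u)\langle X,\Delta\rangle]$. Under the probability measure proportional to $g_z\,dP_0$, the scores are independent $N(0,v_j)$ variables, where $v_j=v_j(z)=(1+2z\lambda_j)^{-1}$. The term $j=1$ of $\langle X,\Delta\rangle=\sum_j\sqrt{\lambda_j}\Delta_j\xi_j$ contributes zero. Gaussian integration by parts in the other terms gives

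$$\mathrm E_u[g_z(X)\langle X,\Delta\rangle]=\frac\delta2\,(\mathrm E_0g_z)\,(e^{-v_1/2}-e^{-1/2})\,e^{-\sum_jv_ju_j^2/2}\ \sum_jv_ju_j\sqrt{\lambda_j}\,\Delta_j.$$

The factor before the last sum is bounded away from zero, uniformly in $u$ and $z\in I_1$. Let $\bar v_j$ be the $\nu$ average of $v_j(z)$ over $I_1$, and let $v_0=\min_{z\in I_1}v_1(z)$. The average of the absolute value of the last sum is at least $|\langle Wu,\Gamma^{1/2}\Delta\rangle|$. This proves (5), with $R_n$ a constant times the average of $\sup_\Delta|c_n-c|$. □

For $c\perp e_1$ with $0<\|c\|\le1$, put $u(c)=W^{-1}c/\|W^{-1}c\|$. Under $\Pr_{P_{u(c)},\beta}$, Lemma 2 gives

$$T_n(\beta+\Delta)^{1/2}\ge\kappa_0v_0|\langle c,\Gamma^{1/2}\Delta\rangle|-R_n'\quad\text{whenever }\|\Delta\|^2\le n^{-1/3}, \tag{6}$$

where $R_n'\ge0$ and $\mathrm ER_n'\le Cn^{-1/2}$.

The third lemma finds a direction $c$ in which an accurate estimator must be biased. From now on $\Delta=\hat\beta-\beta$. Let the $\omega_j$ be independent uniform signs, and put

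$$\beta^\omega=\sum_j\omega_jj^{-b}e_j,\qquad c_m^\omega=m^{-1/2}\sum_{m<j\le2m}\omega_je_j.$$

**Lemma 3** *Draw $\omega$, and then draw the data from $\Pr_{P_0,\beta^\omega}$. There is $\kappa_1>0$ such that, for every estimator, every $r>0$ and every integer $1\le m\le n^{1/s}$,*

$$\Pr\left\{\|\Delta\|^2\le r,\ |\langle c_m^\omega,\Gamma^{1/2}\Delta\rangle|\le\kappa_1m^{-s/2}\right\}\le C\Big(\frac{nr}{m^{a+1}}+\frac n{m^{s+1}}\Big).$$

**Proof** In this proof all sums and vectors are indexed by $m<j\le2m$. Put $\theta_j=\sqrt{\lambda_j}\,j^{-b}\asymp m^{-(s+1)/2}$ and $V_j=\sqrt{\lambda_j}\langle\hat\beta,e_j\rangle$. Let $Z=\sum\omega_jV_j/\|V\|$, with $Z=0$ if $V=0$.

We bound $Z$ by an information inequality, as in Russo and Zou (2016). Consider a second joint law, with expectation $\mathrm E'$, in which the data are generated with the slope coefficients in this block set to zero. The Kullback–Leibler divergence of the first law from the second is $\mathrm{KL}=\frac n2\sum\theta_j^2\le Cnm^{-s}$. Under the second law, the signs in the block are independent of $V$. Hence $\mathrm E'e^{tZ}\le e^{t^2/2}$, and averaging over $t\sim N(0,1/2)$ gives $\mathrm E'e^{Z^2/4}\le\sqrt2$. The Donsker–Varadhan inequality $\mathrm Ef\le\mathrm{KL}+\log\mathrm E'e^f$ and the assumption $m^s\le n$ now give

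$$\mathrm EZ^2\le Cnm^{-s}.$$

Choose $\kappa_1$ so that $m^{-1/2}\sum\theta_j\ge2\kappa_1m^{-s/2}$ for all $m$. We have

$$\langle c_m^\omega,\Gamma^{1/2}\Delta\rangle=m^{-1/2}\Big(\|V\|Z-\sum\theta_j\Big).$$

The event in the lemma thus implies $\|V\|^2Z^2\ge\kappa_1^2m^{1-s}$. It also implies

$$\|V\|^2\le2\lambda_mr+2\sum\theta_j^2\le C(m^{-a}r+m^{-s}).$$

By Markov's inequality, its probability is at most $C(m^{-a}r+m^{-s})\,n/m$. □

**Proof of Theorem 1** Let $m=\lceil K(nr)^{1/(a+1)}\rceil$ with $K\ge1$. The bounds on $r$ imply

$$m\ge Kn^{1/(s+1)},\qquad m^s/n\le(2K)^s\kappa^{s/(a+1)}. \tag{7}$$

The bound in Lemma 3 is at most $C(K^{-a-1}+K^{-s-1})$. Fix $K$ so that this is at most $\eta/3$, and take $\kappa\le1$ small enough that $m^s\le n$. For some fixed $\omega$, the event in Lemma 3 then has $\Pr_{P_0,\beta^\omega}$-probability at most $\eta/3$.

Take $\beta=\beta^\omega$ and $P=P_{u(c_m^\omega)}$. The event depends on the data only through $\hat\beta$. By Lemma 1, its $\Pr_{P,\beta}$-probability is at most $2\eta/3$ for $n\ge n_0$.

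By (3), $r\le n^{-1/3}$. Thus, outside that event, $\|\Delta\|^2\le r$ and (6) imply

$$T_n^{1/2}\ge2\kappa_2m^{-s/2}-R_n',\qquad\kappa_2=\kappa_0v_0\kappa_1/2.$$

By (7), $\Pr\{R_n'>\kappa_2m^{-s/2}\}\le C(m^s/n)^{1/2}\le\eta/3$ when $\kappa$ is small. Hence, outside an event of probability at most $\eta$, the inequality $\|\Delta\|^2\le r$ implies

$$T_n\ge\kappa_2^2m^{-s}\ge\kappa_2^2(2K)^{-s}(nr)^{-s/(a+1)}.$$

Taking also $\kappa<\kappa_2^2(2K)^{-s}$ completes the proof. □

**Proof of Theorem 3** We combine all dyadic blocks, with random amplitudes to prevent cancellation. Let $A_q$, $q\ge1$, be independent and uniform on $[-1,1]$, and independent of $\omega$. Set

$$c=\sum_{q\ge1}\frac{A_q}{2q}\,c_{2^q}^\omega.$$

Then $c\perp e_1$ and $0<\|c\|\le1$ almost surely. Let $r=n^{-\rho}\log n$, and let $m=2^q$ be the smallest power of two that is at least $n^{(1-\rho)/(a+1)}\log^2n$. For large $n$, we have $r\le n^{-1/3}$ and $m^s\le n$, and the bound in Lemma 3 is at most $C/\log^2n$. Define

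$$h_n=\frac{\kappa_1m^{-s/2}}{2q\log^2n},\qquad p_n(\omega,A)=\Pr\nolimits_{P_0,\beta^\omega}\left\{\|\Delta\|^2\le r,\ |\langle c,\Gamma^{1/2}\Delta\rangle|\le h_n\right\}.$$

Here the data are independent of $A$. Condition on the data, on $\omega$, and on all amplitudes except $A_q$. If $|\langle c_m^\omega,\Gamma^{1/2}\Delta\rangle|>\kappa_1m^{-s/2}$, the last inequality in the definition of $p_n$ confines $A_q$ to an interval of length at most $2/\log^2n$. Hence $\mathrm Ep_n\le C/\log^2n$.

It follows that $\sum_np_n/n<\infty$ for almost every $(\omega,A)$. Fix such a pair with $c\ne0$. By Kronecker's lemma, the Cesàro means of $p_n$ tend to zero. Since $p_n\ge0$, it tends to zero along a set of density one.

Take $\beta=\beta^\omega$ and $P=P_{u(c)}$. By assumption, $\Pr_{P_0,\beta}\{\|\Delta\|^2>r\}\to0$. Lemma 1 and (6) show that, along this set, $T_n^{1/2}\ge\kappa_0v_0h_n-R_n'$ with $\Pr_{P,\beta}$-probability tending to one. The result follows because

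$$h_n^2\asymp n^{-(1-\rho)s/(a+1)}(\log n)^{-2s-6}\qquad\text{and}\qquad nh_n^2\to\infty.\qquad\square$$

We now turn to principal component regression, with $m=O(n^{1/s})$. Let $\Pi$ and $\hat\Pi$ project onto the first $m$ population and empirical eigenfunctions, and put $Q=I-\Pi$ and $\hat Q=I-\hat\Pi$. Lemmas 4 and 5 apply both to the original sample and to a bootstrap sample. In the bootstrap case, probabilities refer jointly to the data and the resampling. All bounds in these lemmas are uniform over $\mathcal D\times\mathcal B$.

**Lemma 4** *With probability tending to one, $\hat\lambda_m\ge\lambda_m/2$ and $\hat\lambda_{m+1}\le\lambda_m$. Moreover,*

$$\|\hat Q\Pi\beta\|^2=O_p(1/n),\qquad\|\hat Q\Pi\Gamma^{1/2}\|_{HS}^2=O_p(m^2/n),\qquad\|\hat\Pi-\Pi\|_{HS}^2=O_p(m^{a+2}/n).$$

**Proof** We use a relative perturbation argument of the kind in Cardot et al. (2007). For either sample and any centered Hilbert-valued function $\psi$,

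$$\mathrm E\Big\|\frac1n\sum_i\psi(X_i)\Big\|^2\le\frac2n\,\mathrm E\|\psi(X)\|^2. \tag{8}$$

Put $\bar\lambda=(\lambda_m+\lambda_{m+1})/2$ and $w_j=\lambda_j/|\lambda_j-\bar\lambda|$. Summing the gaps in C1(a) gives

$$w_j\le\begin{cases}C,&j\le m/2,\\ Cm/|j-m-\tfrac12|,&m/2<j\le2m,\\ C(m/j)^a,&j>2m.\end{cases}$$

Since $b>a/2+1$, it follows that

$$\sum_jw_j\le Cm\log(2m),\qquad\sum_{j\le m}w_j^2\le Cm^2,\qquad\sum_{j\le m}j^{a/2-b}w_j\le C. \tag{9}$$

Let $\Lambda=|\Gamma-\bar\lambda I|^{-1/2}$, so that $\|\Lambda X\|^2=\sum_jw_j\xi_j^2$. By (3), (8) and (9),

$$\mathrm E\|\Lambda(\hat\Gamma-\Gamma)\Lambda\|_{HS}\le Cn^{-1/2}\sum_jw_j\to0.$$

The event $\Omega=\{\|\Lambda(\hat\Gamma-\Gamma)\Lambda\|\le1/2,\ \|\bar X\|\le1\}$ therefore has probability tending to one. On $\Omega$, the quadratic form of $\hat\Gamma-\bar\lambda I$ is positive on the range of $\Pi$ and negative on the range of $Q$. The min–max principle gives $\hat\lambda_m\ge\bar\lambda\ge\hat\lambda_{m+1}$.

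For $j\le m$, we have $(\lambda_jI-\hat\Gamma)\hat Qe_j=-\hat Q(\hat\Gamma-\Gamma)e_j$. Hence, on $\Omega$,

$$\|\hat Qe_j\|\le\|(\hat\Gamma-\Gamma)e_j\|/(\lambda_j-\bar\lambda).$$

By (8), $\mathrm E[1_\Omega\|(\hat\Gamma-\Gamma)e_j\|^2]\le C\lambda_j/n$. Thus $\mathrm E[1_\Omega\|\hat Qe_j\|^2]\le Cw_j^2/(n\lambda_j)$. The three bounds now follow from (9) and the relations

$$\|\hat Q\Pi\beta\|\le\sum_{j\le m}j^{-b}\|\hat Qe_j\|,\quad\|\hat Q\Pi\Gamma^{1/2}\|_{HS}^2=\sum_{j\le m}\lambda_j\|\hat Qe_j\|^2,\quad\|\hat\Pi-\Pi\|_{HS}^2=2\sum_{j\le m}\|\hat Qe_j\|^2.\qquad\square$$

On $\Omega$ we can write

$$\hat\beta_m=\hat\Pi\beta+N,\qquad N=\hat\Gamma^\dagger\frac1n\sum_i\varepsilon_i(X_i-\bar X). \tag{10}$$

Given the predictors, $N$ has mean zero and covariance $\hat\Gamma^\dagger/n$. The matrix $H_{ij}=n^{-1}\langle\hat\Gamma^\dagger(X_i-\bar X),X_j-\bar X\rangle$ is an orthogonal projection of rank $m$. Up to a common shift, which does not affect the statistic, the residuals are

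$$y_i=\varepsilon_i-(H\varepsilon)_i+d_i,\qquad d_i=\langle X_i-\bar X,\hat Q\beta\rangle. \tag{11}$$

Formula (11) also holds for the bootstrap sample, with starred quantities and with $\hat\beta_m$ in place of $\beta$. Put $D^2=n^{-1}\sum_id_i^2$.

**Lemma 5** *For either sample, suppose that $D=O_p(\varrho_n)$, where $n^{-1/2}\lesssim\varrho_n\lesssim n^{-1/4}$. Then the statistic computed from that sample is $O_p(\varrho_n^2)$.*

**Proof** *Step 1: Preliminary bounds.* Let $F=n^{-1}\sum_i\|\phi_i\|^2$ and $M=\max_i\|\phi_i\|$. We have $\|\phi_i\|^2\le2n^{-1}\sum_jk_{ij}$, $k(x,x')\le C(1+\|x-x'\|^2)$ and $\mathrm E\|X\|^8\le C$. Hence $F=O_p(1)$ and $M=O_p(n^{1/8})$. By Lemma 4, $\max_iH_{ii}=O_p(n^{-3/4}m^a)=o_p(1)$.

We may therefore work on the event that $\Omega$ holds and $\max_iH_{ii}\le1/4$ for both samples. This event belongs to the $\sigma$-field $\mathcal X$ generated by the original and resampled predictors. For $i\ne j$, the coefficients of $\varepsilon_i$ and $-\varepsilon_j$ in $y_i-y_j$ are $\alpha_{ij}$ and $\alpha_{ji}$, where

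$$\alpha_{ij}=1-H_{ii}+H_{ij}\ge1/2.$$

For the original sample, let $\mathrm E_\circ$ denote expectation given $\mathcal X$. For the bootstrap sample, let it denote expectation given $\mathcal X$ and the original responses. Under $\mathrm E_\circ$, the $d_i$ are fixed and the errors are i.i.d. and centered. Denote their variance by $\sigma^2$ and their characteristic function by $\chi$. Then

$$\sigma^2=O_p(1),\qquad\mathrm E[|\chi(t)|^2\mid\mathcal X]\le n^{-1}+e^{-t^2/4}. \tag{12}$$

This is immediate for the original sample. For the bootstrap, least squares gives $\sigma^2\le n^{-1}\sum_iY_i^2$. Also, $|\chi(t)|^2$ is the average of $e^{\mathrm it(y_i-y_j)}$ over all pairs of original residuals. For $i\ne j$, their difference is normal given $\mathcal X$, with variance at least $1/2$. This proves (12).

Write $S(t)=n^{-1}\sum_i\phi_ie^{\mathrm ity_i}$ and $t_0=4\sqrt{\log n}$.

*Step 2: High frequencies.* By independence of the errors,

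$$\mathrm E_\circ\|S(t)\|^2\le\frac Fn+\frac1{n^2}\sum_{i\ne j}\|\phi_i\|\|\phi_j\|\,|\chi(\alpha_{ij}t)\chi(\alpha_{ji}t)|.$$

The $\alpha_{ij}$ are $\mathcal X$-measurable. Thus (12) and the Cauchy–Schwarz inequality give $\mathrm E[\|S(t)\|^2\mid\mathcal X]\le3F/n$ for $t>t_0$. These frequencies contribute $O_p(1/n)$ to (4).

*Step 3: Low frequencies.* Put $\zeta_i=e^{\mathrm it\varepsilon_i}-\chi(t)$ and $f_i=(H\varepsilon)_i$. Taylor's formula gives

$$e^{\mathrm ity_i}=\chi(t)+\zeta_i+\mathrm it\chi(t)(d_i-f_i)+\mathrm it\zeta_id_i-\mathrm it\zeta_i\sum_{j\ne i}H_{ij}\varepsilon_j+\pi_i,$$

where $|\pi_i|\le2tH_{ii}|\varepsilon_i|+t^2(d_i^2+f_i^2)$. The constant term drops out of $S(t)$. For the other terms we have

$$\mathrm E_\circ\Big\|\frac1n\sum_i\phi_i\zeta_i\Big\|^2\le\frac{F\,(1\wedge\sigma^2t^2)}n,\qquad\mathrm E_\circ\Big\|\frac1n\sum_i\phi_i(d_i-f_i)\Big\|^2\le F\Big(D^2+\frac{\sigma^2}n\Big), \tag{13}$$

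$$\mathrm E_\circ\Big\|\frac1n\sum_i\phi_i\zeta_id_i\Big\|^2\le\frac{M^2D^2}n,\qquad\mathrm E_\circ\Big\|\frac1n\sum_{i\ne j}\phi_i\zeta_iH_{ij}\varepsilon_j\Big\|^2\le\frac{2M^2\sigma^2m}{n^2}.$$

The second bound uses $\operatorname{tr}(\Phi H)\le\operatorname{tr}\Phi$. In the fourth, two summands are orthogonal unless their unordered index pairs agree, and $\sum_{i,j}H_{ij}^2=m$. For the remainder we use $\sum_iH_{ii}=m$ and $\mathrm E_\circ\sum_if_i^2=\sigma^2m$.

By C2, $\int_{(0,t_0]}(t^2+t^4)\,d\mu\le Ct_0^4$. By (12), $L_n^2=\int_{(0,t_0]}t^2|\chi(t)|^2\,d\mu=O_p(1)$. Minkowski's inequality now gives

$$\mathrm E_\circ\Big(\int_{(0,t_0]}\|S\|^2d\mu\Big)^{1/2}\le C(1+\sigma^2)\Big\{\sqrt F\,(1+L_n)(n^{-1/2}+D)+t_0^2M\Big(\frac mn+D^2\Big)\Big\}.$$

The first term in braces is $O_p(\varrho_n)$. The second is $o_p(\varrho_n)$, because $m=o(n^{1/3})$, $M=O_p(n^{1/8})$ and $\varrho_n\lesssim n^{-1/4}$. □

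**Proof of Theorem 2** By (10),

$$\Delta+Q\beta=N-\hat Q\Pi\beta-(\hat Q-Q)Q\beta. \tag{14}$$

We have $\|Q\beta\|^2\le Cm^{1-2b}$ and $\operatorname{tr}\hat\Gamma^\dagger=O_p(m^{a+1})$. Lemma 4 therefore gives

$$\|\Delta+Q\beta\|^2=O_p(m^{a+1}/n). \tag{15}$$

Since $\hat Q$ commutes with $\hat\Gamma$, and $\mathrm E\|\hat\Gamma^{1/2}Q\beta\|^2\le\tau_n/n$, we also have

$$D=\|\hat\Gamma^{1/2}\hat Q\beta\|\le\|\hat\Gamma^{1/2}Q\beta\|+\hat\lambda_{m+1}^{1/2}\|\hat Q\Pi\beta\|=O_p\big(\{(1+\tau_n)/n\}^{1/2}\big). \tag{16}$$

Both (15) and (16) hold for every $m=O(n^{1/s})$. In the range of the theorem,

$$m^{1-2b}\lesssim m^{a+1}/n\qquad\text{and}\qquad(1+\tau_n)/n\lesssim m^{-s}\lesssim n^{-3/4}.$$

The first assertion follows from (15). The second follows from Lemma 5 with $\varrho_n=m^{-s/2}$. □

**Proof of Proposition 1** The criterion is continuous, so a measurable choice can be made from a countable dense set. By (4) and the first bound in (13), which holds for all $t$, we have $nT_n(\beta)=O_p(1)$. By Theorem 2, the criterion is $O_p(1)$ at $\beta$, and hence at $\tilde\beta$. Both of its terms are nonnegative. The assertions follow from the triangle inequality and Theorem 2. □

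**Proof of Theorem 4** Part (a) follows from (16) and Lemma 5. The remaining assertions take three steps.

*Step 1: The bootstrap statistic.* We have $D^*\le\lambda_m^{1/2}\|\hat Q^*\hat\beta_m\|$ with probability tending to one. By (10),

$$\|\hat Q^*\hat\beta_m\|\le\|\hat Q^*\Pi\beta\|+\|\hat Q\Pi\beta\|+\|\hat Q^*\hat\Pi\|\,\|Q\beta\|+\|\hat Q^*N\|.$$

The first two terms are $O_p(n^{-1/2})$ by Lemma 4. Applying that lemma to both samples also gives

$$\|\hat Q^*\hat\Pi\|_{HS}^2\le\|\hat\Pi-\hat\Pi^*\|_{HS}^2=O_p(m^{a+2}/n).$$

After multiplication by $\lambda_m^{1/2}$, the third term is $O_p(m^{3/2-b}n^{-1/2})=O_p(n^{-1/2})$. For the fourth, $\hat Q^*$ is $\mathcal X$-measurable and the original errors are independent of $\mathcal X$. Hence

$$\lambda_m\mathrm E[\|\hat Q^*N\|^2\mid\mathcal X]\le\frac{\lambda_m}{n\hat\lambda_m}\|\hat Q^*\hat\Pi\|_{HS}^2=o_p(1/n).$$

Thus $D^*=O_p(n^{-1/2})$, and Lemma 5 gives $nT_n^*=O_p(1)$.

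By Markov's inequality, the probability of not rejecting is at most $\alpha^{-1}\Pr(T_n^*\ge T_n)$. This tends to zero along any sequence on which $nT_n\to\infty$ in probability.

*Step 2: The original statistic.* Let $\|c\|\le1$ and $\gamma=\Gamma^{1/2}c$. We take the inner product of (14) with $\gamma$. The conditional variance of $\langle\gamma,N\rangle$ is at most

$$\frac1n\|(\hat\Gamma^\dagger)^{1/2}\Gamma(\hat\Gamma^\dagger)^{1/2}\|\le\frac1n\Big(1+\frac{\|\hat\Gamma-\Gamma\|}{\hat\lambda_m}\Big)=O_p(1/n),$$

by (3) and (8). By Lemma 4, $\langle\gamma,\hat Q\Pi\beta\rangle=O_p(n^{-1/2})$. Splitting $\gamma=\Pi\gamma+Q\gamma$ bounds the last term by

$$\big(\|\hat Q\Pi\Gamma^{1/2}\|+\lambda_m^{1/2}\|\hat\Pi-\Pi\|\big)\|Q\beta\|=O_p(m^{3/2-b}n^{-1/2}).$$

Put $\vartheta_n=\Gamma^{1/2}Q\beta$. We have shown that $\langle c,\Gamma^{1/2}\Delta\rangle=-\langle c,\vartheta_n\rangle+O_p(n^{-1/2})$. By (3) and (15), we also have $\|\Delta\|=o_p(1)$ and $\|\Gamma^{1/2}\Delta\|^3\le4\|\vartheta_n\|^3+O_p(n^{-1/2})$. Under $\Pr_{P_u,\beta}$, Lemma 2 therefore gives

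$$T_n^{1/2}\ge\kappa_0|\langle Wu,\vartheta_n\rangle|-C\|\vartheta_n\|^3-O_p(n^{-1/2}). \tag{17}$$

*Step 3: Choice of the design.* In (b), $\sqrt n\|\vartheta_n\|=\tau_n^{1/2}$ is unbounded and $\|\vartheta_n\|\to0$. The vectors $\vartheta_n/(n^{-1/2}+\|\vartheta_n\|^3)$ are thus orthogonal to $e_1$ and unbounded in norm. By the uniform boundedness principle, their inner products with some unit vector $c\perp e_1$ are unbounded. With $u=u(c)$, (17) shows that $nT_n\to\infty$ in probability along a subsequence.

In (c), all terms of $\langle Wu,\vartheta_n\rangle$ are nonnegative, so

$$\langle Wu,\vartheta_n\rangle\ge v_0\sum_{m<j\le2m}u_j\sqrt{\lambda_j}\,j^{-b}\ge\frac{\kappa_3\,m^{-s/2}}{\log m}.$$

Both $\|\vartheta_n\|^3=O(m^{-3s/2})$ and $n^{-1/2}$ are of smaller order. Hence (17) gives the stated lower bound, and $nT_n\to\infty$ in probability. In both cases Step 1 completes the proof. □
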